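\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Relaxation of closed networks with a lattice hub]{Relaxation of
Large Closed Queueing Networks with a Lattice Hub, with and without a
Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a closed network of $N$ units, consisting of an
infinite-server hub and $k$ single-server exponential satellite
stations with rates proportional to $N$. The service time in the hub
is lattice, with discrete hazard rate bounded away from zero. Constant
and geometric service times are examples. The loads of $k-1$
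satellites are fixed and less than one, and the load $\rho$ of the
last satellite ranges over a compact subset of $(0,\infty)$. We prove
that the maximal correlation between the past and the future of the
stationary queue-length process decays on the time scale
$1+N^{3/2}(1-\rho)_+^3$, uniformly in $\rho$. Removing the bottleneck
thus raises the relaxation time from order $1$ to order $N^{3/2}$.
For fixed loads below one, an exponential hub relaxes in time
$O(1/N)$, although the lattice hub can be arbitrarily close to
memoryless and gives the same stationary queue-length distribution.
\end{abstract}
\maketitle

\section{Introduction}

This paper asks how long a large closed queueing network remembers its
past, and how the answer depends on the presence of a bottleneck.

The network contains $N$ units, a hub and $k\ge1$ satellite stations.
The hub has infinitely many servers. Its service times are
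independent, with distribution function $G$ and mean $1/\lambda$. A
unit leaving the hub joins satellite $j$ with probability $p_j>0$.
There it queues for one exponential server of rate $N\mu_j$, and then
it goes back to the hub. The load of satellite $j$ is
$\rho_j=\lambda p_j/\mu_j$, and the satellite is a bottleneck if
$\rho_j>1$. Let $Q(t)$ be the vector of queue-lengths in the
satellites. Its stationary distribution depends on $G$ only through
$\lambda$ \cite{PB,Kelly}.

For exponential $G$, the transient behavior of $Q$ was found by Kogan
and Liptser \cite{KL}. Abramov \cite{Ab} took a state dependent single
server as the hub. He bounded the deviation of the limiting
queue-length distributions from the Markovian ones under a moment
condition and the approximate lack of memory
\begin{equation}\label{lom}
\sup_{x,y\ge0}|G(x)-G_y(x)|<\epsilon ,
\end{equation}
where $G_y$ is the distribution of the residual service time at age
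$y$. He also suggested that \eqref{lom} allows a passage to
infinite-server hubs, and observed that with non-exponential service
the initial state of the hub matters. Those results concern a fixed
time as $N\to\infty$. They leave open \emph{for how long} the initial
state of an infinite-server hub matters, and whether \eqref{lom}
controls this time.

Condition \eqref{lom} admits lattice distributions, for example
geometric ones of small span. We make the following assumptions.

\smallskip
\noindent({\bf i}) The service time in the hub is $h\kappa$, where
$h>0$ and $\kappa$ is a positive integer random variable such that,
for some $r>0$,
\begin{equation}\label{haz}
\Prob\{\kappa=a\}\ge r\,\Prob\{\kappa\ge a\},\qquad a=1,2,\ldots
\end{equation}

\noindent({\bf ii}) The distribution $G$, the number $k$, the
probabilities $p_j$ and the loads $\rho_1,\ldots,\rho_{k-1}\in(0,1)$
are fixed. The load $\rho_k$ may depend on $N$, within a fixed
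interval $[\rho_-,\rho_+]\subset(0,\infty)$.

\smallskip
For the stationary network, let $R_N(t)$ be the supremum of the
correlation coefficient between a square integrable function of
$\{Q(s),s\le0\}$ and one of $\{Q(s),s\ge t\}$. Our main result,
Theorem \ref{main}, says that under ({\bf i}) and ({\bf ii}) the
relaxation time $\tau_N=\inf\{t:R_N(t)<1/2\}$ is of the exact order
\begin{equation}\label{TN}
T_N=1+N^{3/2}(1-\rho_k)_+^3 .
\end{equation}
So a faster server at the bottleneck makes the network much slower to
forget, and the change begins when $1-\rho_k$ is of order $N^{-1/2}$.
With fixed loads below one, an exponential hub has $\tau_N=O(1/N)$.
Hence \eqref{lom} does not control the relaxation time (Corollary
\ref{disc}).

The mechanism is as follows. A lattice hub preserves the arrival time
of each unit modulo $h$. A bottleneck erases this information, whereas
a non-bottleneck satellite changes it only by an amount of order
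$1/N$. Fluctuations in the density of units then travel around the
circle $\mathbb R/h\mathbb Z$ as a slowly damped wave (Theorem
\ref{wave}).

The exponent $3/2$ is that of the Kardar--Parisi--Zhang class. Gwa and
Spohn \cite{GS} obtained it for the totally asymmetric exclusion
process on a ring. The closest rigorous result known to us is that of
Schmid and Sly \cite{SS}. They determine the order of the mixing time
of that process by exponential last passage percolation, and record
Jara's conjecture that the exponent is universal. We know of no last
passage representation for a network with random routing and random
service in the hub, and \eqref{TN} also describes a transition, absent
from \cite{SS}, at which the exponent disappears. Bounds on spectral
gaps of queueing networks, such as \cite{LS}, concern exponential
service. We are not aware of an earlier determination of the order of
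$\tau_N$ for the present model, even for $k=1$ and constant service in
the hub.

The proof compares the network with a cyclic one having the same
stationary distribution. It adapts several known ideas. Comparison of
asymmetric dynamics through a sector condition is due, for exclusion
processes, to \cite{Se,QV,QS}, and the reduction of Dirichlet forms to
one particle appears in \cite{HS}. Our variance bound follows the
scheme of Dunlap, Gu and Komorowski \cite{DGK}, including its
reduction to a wedge of angle $2\pi/3$; see also \cite{DEM}. Optimal
paths are controlled by stationary systems of nearby densities, as in
\cite{BCS,BBS}. Lemma \ref{FM} is a form of the multiline construction
of Ferrari and Martin \cite{FM}, whose zero-range versions are in
\cite{KMO,AMM}. We prove all these steps in the form needed here. We
do not treat lattice laws violating \eqref{haz}, several critical
satellites, or upper bounds for the total variation mixing time of the
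original network.

Section \ref{S2} analyzes the cyclic network, and Section \ref{S3}
compares it with the original one. The main results are formulated and
proved in Section \ref{S4}. The Appendix contains two technical
proofs. In all proofs we take $h=1$.

\section{A large cyclic network containing a delay line}\label{S2}

Consider a ring of $L=M+k$ exponential single-server stations
$x\in\mathbb Z/L\mathbb Z$. Stations $1,\ldots,M$ have rate $\nu_x=M$
and form the \emph{line}. Station $M+j$, called satellite $j$, has
rate $\nu_{M+j}=N/\rho_j$. Station $x$ carries a Poisson process of
\emph{tokens} of rate $\nu_x$. At a token one unit, if there is any,
moves from $x$ to $x+1$. All copies of the ring use the same tokens.

With $n$ units, the stationary probability of a configuration $\eta$
is $Z_n^{-1}\prod_x\nu_x^{-\eta(x)}$. The throughput is
$\theta_n=Z_{n-1}/Z_n=\nu_x\Prob\{\eta(x)>0\}$.

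We always let $M\to\infty$ first and $N\to\infty$ afterwards. The
symbols $o(\cdot)$, $O(\cdot)$ and the inequalities involving
constants $c,C>0$ refer to this iterated limit. We distinguish two
cases:
\[
\text{(A)}\ \ \sqrt N(1-\rho_k)\to\infty;\qquad
\text{(B)}\ \ \sqrt N(1-\rho_k)\text{ is bounded above.}
\]
Put $u(x)=\min(x,M)/M$ for $0\le x\le L$, and extend $u$ to
$\mathbb Z$ by $u(x+L)=u(x)+1$. Let
\begin{equation}\label{defV}
\Phi(\eta)=\sum_{x=1}^L\eta(x)\e^{2\pi\ii u(x)},\qquad
V=1-\frac1N\sum_{j=1}^k\frac{\rho_j}{(1-\rho_j)^2},
\end{equation}
the second quantity being used only in case (A). Write $P_t'$ for the
semigroup of the ring with $N$ units, and $\|\cdot\|$ for the
stationary $L^2$ norm. This section proves two propositions.

\begin{prop}\label{slow}
In case {\rm(A)}, the function $f=\Phi-\E\Phi$ satisfies
$\|f\|^2\sim N$ and
\[
\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \limsup_{M\to\infty}\
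\sup_{t\le sT_N}\frac{\|P_t'f-\e^{2\pi\ii Vt}f\|}{\|f\|}=0 .
\]
\end{prop}

\begin{prop}\label{coal}
In each of the cases {\rm(A)} and {\rm(B)} there are $c,C>0$ such that
two copies of the ring, started from any two configurations of $N$
units, coincide at time $CT_N$ with probability at least $c$.
\end{prop}

For large $M$ the line acts as a unit delay. The following statement
is proved in the Appendix.

\begin{lem}\label{line}
Fix $N$ and a bounded time interval. Let the line initially contain at
most $N$ units, and let the number of entries in the interval be tight
as $M\to\infty$. Under any non-idling discipline that does not
anticipate the tokens, a unit staying in the line during $[t,t']$
advances by $M(t'-t)+o(M)$ stations. The error is $o(M)$ in
probability, uniformly in the unit, in $t,t'$ and in the initial
state.
\end{lem}

In a closed network the tightness is automatic, because no unit
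advances at a rate greater than $M$.

\subsection{Heights and paths}

A \emph{height} of a configuration $\eta$ of $n$ units is a function
$H:\mathbb Z\to\mathbb Z$ with $H(x-1)-H(x)=\eta(x)$. Its
\emph{profile} $b=H+nu$ is $L$-periodic. A token at $x$ replaces $H$
by $J_xH$, where
\[
J_xH(y)=\min\{H(y)+1,\,H(y-1)\}\quad\text{for }y\equiv x\pmod L ,
\]
and the other values are unchanged.

A \emph{path} is a function $\gamma:[0,t]\to\mathbb Z$ whose only
moves are steps from $y-1$ to $y$ at tokens of station $y$. It pays
$1$ whenever it stays at $y$ at a token of $y$. Its
\emph{displacement} is $d(\gamma)=u(\gamma(t))-u(\gamma(0))$.
Induction over the tokens gives
\begin{equation}\label{var}
\begin{aligned}
H_t(z)&=\min_{\gamma(t)=z}\{H_0(\gamma(0))+\mathrm{cost}(\gamma)\},\\
b_t(z)&=\min_{\gamma(t)=z}\{b_0(\gamma(0))+\mathrm{cost}(\gamma)
+n\,d(\gamma)\}.
\end{aligned}
\end{equation}
Minimizers are called optimal. Two paths that exchange their order
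must meet, since their difference changes by at most $1$ at a token.

In the \emph{dual ring} a token at $x$ moves a unit from $x$ to $x-1$.
A configuration $\beta$ has height $B$ with $B(x+1)-B(x)=\beta(x)$,
and profile $\tilde b=B-nu$. A token acts by
$J_x^*B(y)=\min\{B(y)+1,B(y+1)\}$ for $y\equiv x$. The dual ring has
the same stationary distribution, and after a reflection it is the
ring with its satellites in reverse order. This order plays no role in
Lemmas \ref{stat}--\ref{sand}, so they apply to the dual ring too.

For $H$ and $B$ with the same number of units, put
\[
[H,B]=\min_y\{H(y)+B(y)\}=\min_y\{b(y)+\tilde b(y)\}.
\]
Since $H$ is nonincreasing and $B$ is nondecreasing,
\begin{equation}\label{dual}
[J_xH,B]=\min_y\bigl\{H(y)+B(y)+\mathbf 1\{y\equiv x\}\bigr\}=[H,J_x^*B].
\end{equation}

\subsection{The case without a bottleneck}

Assume (A), and put
\[
\delta=1-\rho_k,\qquad
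\chi=\sum_{j=1}^k\frac{2\rho_j^2}{(1-\rho_j)^3}\asymp\delta^{-3},\qquad
T=\frac{N^{3/2}}\chi\asymp T_N .
\]
All populations below have the form $n=N+\alpha\sqrt N+O(1)$ with
$\alpha$ fixed. The constants $C$ do not depend on $\alpha$. Let $q$
be the total number of units in the satellites, and write
$\osc b=\max b-\min b$.

\begin{lem}\label{stat}
In the stationary ring with $n$ units, $\E(1+q)^p\le C_p\delta^{-p}$
for each $p\geq 1$, and
\begin{equation}\label{theta}
\theta_n=\theta_N+V(n-N)-\frac{\chi(n-N)^2}{2N^2}+o(\chi/N).
\end{equation}
Moreover $\E(\osc b)^4\le CN^2$, and $(b(x)-b(0))/\sqrt N$ converges
in distribution, in the uniform norm, to a Brownian bridge evaluated
at $u(x)$ modulo $1$.
\end{lem}

\begin{proof}
Let $M\to\infty$. The probability of the satellite queue-lengths
$q_1,\ldots,q_k$ becomes proportional to
$\prod_j(\rho_j/N)^{q_j}/(n-q)!$. Given these, the positions $u$ of
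the other $n-q$ units become independent and uniform on $[0,1]$. Also
$\theta_n\to n-\E q$.

Put $y=n/N$, and let $\tilde q$ be a sum of independent geometric
variables on $\{0,1,\ldots\}$ with ratios $y\rho_j$. By (A),
$1-y\rho_k\sim\delta$. The limiting law of $q$ is that of $\tilde q$
weighted by the decreasing function
\[
\prod_{i<q}(1-i/n)_+=1-\frac1n\binom q2+O(q^4/n^2).
\]
This gives the moment bound, and also
\[
\E q=f_0(y)-f_1(y)/n+O(\delta^{-5}N^{-2}),
\]
where $f_0(y)=\sum_jy\rho_j/(1-y\rho_j)$ and
$f_1(y)=\mathrm{Cov}(\tilde q,\binom{\tilde q}2)$. For
$y=1+O(N^{-1/2})$ we have $f_1=O(\delta^{-3})$, while $f_1'$ and
$f_0'''$ are $O(\delta^{-4})$. Since $f_0'(1)=N(1-V)$ and
$f_0''(1)=\chi$, Taylor's formula gives \eqref{theta} with error
$O(\delta^{-4}N^{-3/2})=o(\chi/N)$.

Finally, up to an error of at most $q$, the profile is a centered
uniform empirical process, and $\delta^{-1}=o(\sqrt N)$. The last
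assertions follow from the Dvoretzky--Kiefer--Wolfowitz inequality and
Donsker's theorem.
\end{proof}

The next estimate is also proved in the Appendix.

\begin{lem}\label{wedge}
Let $A_0,A_1,A_2$ be the counting functions of independent uniform
samples on $[0,1]$, of sizes between $n-\ell$ and $n$, where
$\ell\ge1$. Then
\[
\Prob\{A_0\le A_i+\ell\text{ on }[0,1]\text{ for }i=1,2\}
\le C\ell^3n^{-3/2}.
\]
\end{lem}

\begin{lem}\label{variance}
In the stationary ring, for all $z$ and $t$,
\[
\E\,(b_t(z)-b_0(z)-\theta_nt)^2\le CN(1+t/T).
\]
\end{lem}

\begin{proof}
Let $B$ be the height, with $B(0)=0$, of an independent stationary
dual configuration $\beta$ of $n$ units. Put $U(H)=\E_B[H,B]$. By
\eqref{dual},
\[
\sum_x\nu_x\{U(J_xH)-U(H)\}=\E_B\sum_x\nu_x\{[H,J_x^*B]-[H,B]\}
=\theta_n .
\]
Indeed, $[H,B]-B(0)$ is a function of $\beta$ and has mean drift zero,
while $B(0)$ has mean drift $\theta_n$. Thus $U(H_t)-\theta_nt$ is a
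martingale. By Lemma \ref{stat}, $U(H_t)-b_t(z)$ has $L^2$ norm at
most $C\sqrt N$. It remains to show that the variance $\sigma^2$ of
the martingale per unit time is at most $CN/T$.

By \eqref{dual}, $[J_xH,B]-[H,B]$ is the indicator that $x$ is the
only minimizer of $H+B$ modulo $L$. Hence, for independent stationary
$H,B_1,B_2$,
\[
\sigma^2=\sum_x\nu_x\,\Prob\{x\text{ is the only minimizer of both }
H+B_1\text{ and }H+B_2\}.
\]
This event forces $\eta(x)$, $\beta_1(x)$ and $\beta_2(x)$ to be
positive. So the line contributes at most $M^2(\theta_n/M)^3$, which
vanishes as $M\to\infty$.

Now let $x$ be a satellite, and let $\ell-1$ be the number of units in
the satellites of the three configurations together. Compare $x$ with
the stations of the line that follows it. The event implies that every
initial segment of the line contains at most $\ell$ more units of
$\eta$ than of $\beta_i$, for $i=1,2$. Condition on the satellites and
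let $M\to\infty$. Lemmas \ref{wedge} and \ref{stat} bound the
probability by $C\delta^{-3}N^{-3/2}$. Since $\nu_x\le CN$, we obtain
$\sigma^2\le C\chi N^{-1/2}=CN/T$.
\end{proof}

\begin{lem}\label{disp}
Fix $s>0$, and start the ring in equilibrium with
$n=N+\alpha\sqrt N+O(1)$ units. Uniformly in $t\le sT$ and in $z$, the
displacement $d$ of any optimal path ending at $z$ at time $t$
satisfies
\[
\|d-Vt+\alpha t/T\|\le Cs^{1/2}(1+s)^{1/4}+o(1).
\]
\end{lem}

\begin{proof}
Run a second stationary ring with $n'=n\pm\lfloor a\sqrt N\rfloor$
units, and use the given path as a competitor in \eqref{var}. This
gives
\[
(n'-n)d\ge\{b_t'(z)-b_0'(z)\}-\{b_t(z)-b_0(z)\}-\osc b_0-\osc b_0' .
\]
By Lemmas \ref{stat} and \ref{variance}, the right-hand side equals
$(\theta_{n'}-\theta_n)t$ up to an error of norm at most
$C\sqrt{N(1+s)}$. By \eqref{theta},
\[
t\,\frac{\theta_{n'}-\theta_n}{n'-n}
=Vt-\Bigl(\alpha\pm\frac a2\Bigr)\frac tT+o(1).
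\]
The two signs give a lower and an upper bound for $d$. So the required
norm is at most $C(as+\sqrt{1+s}/a)+o(1)$. Take
$a=s^{-1/2}(1+s)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{slow}]
The relation $\|f\|^2\sim N$ follows from the description of the
stationary law in the proof of Lemma \ref{stat}. Summation by parts
gives
\begin{equation}\label{parts}
\Phi(\eta)=(\e^{2\pi\ii/M}-1)\sum_{x=0}^{M-1}b(x)\e^{2\pi\ii x/M}.
\end{equation}
Run two rings $\eta_t,\eta_t'$ of $N$ units from independent
stationary states, and put $\Delta_t=b_t-b_t'$. Let $y,y'$ be the
starting points of their optimal paths ending at $z$. By \eqref{var},
\begin{equation}\label{squeeze}
\Delta_0(y)\le\Delta_t(z)\le\Delta_0(y').
\end{equation}
For $0\le z<M$, let $z^*\in\{0,\ldots,M-1\}$ be the residue of
$z-\lfloor MVt\rfloor$ modulo $M$. Let $s<1$ and $t\le sT$. By Lemma
\ref{disp}, both $u(y)$ and $u(y')$ are within $s^{1/4}$ of $u(z^*)$
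modulo $1$, except with probability $Cs^{1/2}+o(1)$.

On the good event, bound $|\Delta_t(z)-\Delta_0(z^*)|$ by the modulus
of continuity of $\Delta_0$, using \eqref{squeeze}. On its complement,
bound it by $\osc\Delta_0$ and use H\"older's inequality. Lemma
\ref{stat} then gives
\[
\|\Delta_t(z)-\Delta_0(z^*)\|\le(\varepsilon(s)+o(1))\sqrt N
\]
uniformly in $z$, where $\varepsilon(s)\to0$ as $s\downarrow0$. By
\eqref{parts},
\[
\bigl\|\Phi(\eta_t)-\Phi(\eta_t')-\e^{2\pi\ii Vt}
\{\Phi(\eta_0)-\Phi(\eta_0')\}\bigr\|
\le(2\pi\varepsilon(s)+o(1))\sqrt N .
\]
Taking the conditional expectation given $\eta_0$ completes the proof,
because $\eta'$ is stationary and independent of $\eta_0$.
\end{proof}

We turn to Proposition \ref{coal}. Put $m=\lfloor\sqrt N\rfloor$.

\begin{lem}\label{sand}
Let $s$ be a sufficiently large constant and $t=sT$. Except on an
event of probability $Cs^{-1/2}+o(1)$, we have
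$\eta_t^-\le\eta_t\le\eta_t^+$ at every station, simultaneously for
all initial configurations $\eta_0^-,\eta_0,\eta_0^+$ of $N-m$, $N$
and $N+m$ units.
\end{lem}

\begin{proof}
Let $\gamma^0$ be optimal for some initial state of $n$ units. We
claim that, for every initial state of $n$ units and every endpoint,
there is an optimal path whose displacement is within $2$ of
$d(\gamma^0)$.

Take any optimal path $\gamma$ for these data. While $\gamma$ stays
between two neighboring translates $\gamma^0+iL$, its displacement
differs from that of $\gamma^0$ by at most $1$. This settles the case
in which $\gamma$ meets no translate. Otherwise, consider the first
and the last meeting. Between them both paths minimize
$\mathrm{cost}+nd$ among paths joining the same two points modulo $L$,
by the second formula in \eqref{var}. We may therefore replace this
part of $\gamma$ by that of $\gamma^0$, translating the initial part
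accordingly. The claim follows.

Let $d^-,d^0,d^+$ be optimal displacements in three stationary rings
of $N-m$, $N$ and $N+m$ units. By Lemma \ref{disp}, both $d^--d^0$ and
$d^0-d^+$ equal $s$ up to an error of norm $Cs^{3/4}+o(1)$. So both
exceed $5$ with the stated probability.

On this event, the claim provides an optimal path for $H_t(z)$ that
starts to the left of an optimal path for $H_t^+(z-1)$. These paths
meet. Exchanging their final parts gives
\[
H_t(z-1)+H_t^+(z)\le H_t(z)+H_t^+(z-1),
\]
that is, $\eta_t(z)\le\eta_t^+(z)$. The other inequality is proved in
the same way.
\end{proof}

\begin{lem}\label{FM}
Let $H^+$ and $K$ be heights of configurations $\eta^+$ and $\omega$
of $N+m$ and $N-m$ units. Put
\[
g(y)=K(y+1)-H^+(y),\qquad S(x)=\min_{y\ge x}g(y),\qquad H^-=H^++S .
\]
Then $H^-$ is the height of a configuration $\eta^-$ of $N-m$ units,
and
\begin{equation}\label{discrep}
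\eta^+(x)-\eta^-(x)=S(x)-S(x-1)\ge0 .
\end{equation}
At a token of station $a$, apply $J_a$ to $H^+$. At the same time
apply $J_a$ to $K$ if $\eta^+(a)=0$ before the token, and $J_{a+1}$
otherwise. Then $H^-$ is replaced by $J_aH^-$. This dynamics preserves
the product of the stationary laws of $\eta^+$ and $\omega$.
\end{lem}

\begin{proof}
We have $g(y+L)=g(y)+2m$ and
\begin{equation}\label{rec}
H^-(x)=\min\{K(x+1),\,H^-(x+1)+\eta^+(x+1)\}.
\end{equation}
Since $H^-(x+1)\le K(x+2)\le K(x+1)$, the function $H^-$ is
nonincreasing. The first assertion follows. For the second there are
three cases; stations are understood modulo $L$.

Suppose $\eta^+(a)=0$. Only $g(a-1)$ can change, and $g(a-1)\ge g(a)$
both before and after the token. So $S$ and $H^-$ do not change. Also
$\eta^-(a)=0$, so $J_aH^-=H^-$.

Suppose $\eta^+(a)>0$ and $\omega(a+1)>0$. Then $g$ does not change,
and $H^-(a)$ increases by $1$. The result is a height, so it is
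$J_aH^-$.

Suppose $\eta^+(a)>0$ and $\omega(a+1)=0$. Then
$g(a)=g(a-1)+\eta^+(a)$ decreases by $1$ and remains at least
$g(a-1)$. So only $H^-(a)$ can change. By \eqref{rec} at $a$, its new
value is $\min\{K(a+1),H^-(a)+1\}$. By \eqref{rec} at $a-1$ and the
equality $K(a)=K(a+1)$, this is $\min\{H^-(a-1),H^-(a)+1\}$, as
required.

For the last assertion, write $J_a$ also for the action on
configurations. The form of the stationary law gives
\[
\nu_a\E\bigl[f_1(J_a\eta^+);\,\eta^+(a)>0\bigr]
=\nu_{a+1}\E\bigl[f_1(\eta^+);\,\eta^+(a+1)>0\bigr].
\]
Hence, under the product law, the mean drift of
$f_1(\eta^+)f_2(\omega)$ is
$\E f_1\cdot\sum_a\nu_a\E\{f_2(J_a\omega)-f_2(\omega)\}=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coal} in case {\rm(A)}]
By Lemma \ref{stat}, choose a constant $A$ such that a stationary dual
profile of $N+m$ units has oscillation at most $(A-1)\sqrt N$ with
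probability at least $3/4$. Let $I$ be the set of stations $x$ with
$M/4\le x\le M/2$. Let $t=sT$, with $s$ to be chosen, and run the
stationary system of Lemma \ref{FM} on $[0,t]$.

Let $E_1$ be the event that at time $t$
\[
g(\lfloor3M/4\rfloor)<\min_Ig,\qquad
\min_Ib^++(A+2)\sqrt N<\min_{I^c}b^+ ,
\]
where $I^c$ is the complement of $I$ in the ring. Up to additive
constants, $b^+/\sqrt N$ and $g/\sqrt N$ converge to $W_1(u)$ and
$W_2(u)-W_1(u)+2u$, where $W_1,W_2$ are independent Brownian bridges.
The two inequalities define a nonempty open set of pairs of bridges.
Thus $\Prob(E_1)\ge c_1>0$, with $c_1$ independent of $s$.

Choose $s$ so large that the event $E_2$ of Lemma \ref{sand} fails
with probability at most $\min\{c_1/2,1/4\}$. On $E_1$ the function
$S$ is constant on $I$. So on $E_1\cap E_2$, by \eqref{discrep}, every
ring of $N$ units has $H_t=H_t^+$ on $I$ after a suitable choice of
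its additive constant. Moreover $\osc(b_t-b_t^+)\le m$, because
$H_t-H_t^+$ and $mu$ are both nondecreasing and gain $m$ per period.

For each $z$, start a dual ring from the height
$y\mapsto N\lceil(y-z)/L\rceil$. Its pairing with any height $H$ of
$N$ units is $H(z)$. Apply to it the tokens of $(t,2t]$ in reverse
order, and call the result $B^z$. By \eqref{dual},
\begin{equation}\label{two}
H_{2t}(z)=[H_t,B^z]=\min_y\{b_t(y)+\tilde b^z(y)\}.
\end{equation}
Apply Lemma \ref{sand} to the dual ring, with a stationary upper
configuration. It shows that the event
\[
E_3=\{\osc\tilde b^z\le A\sqrt N\text{ for all }z\}
\]
has probability at least $1/2$. This event is independent of
$E_1\cap E_2$.

On $E_1\cap E_2\cap E_3$ the minimum in \eqref{two} is attained in
$I$, where $b_t$ does not depend on the initial configuration. Hence
neither does $H_{2t}$. The probability of this event is at least
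$c_1/4$.
\end{proof}

\subsection{The case of a bottleneck or a critical satellite}

\begin{proof}[Proof of Proposition \ref{coal} in case {\rm(B)}]
Now $N/\rho_k\le N+\Lambda\sqrt N$ for a constant $\Lambda$. Let
$\mathcal O$ be the open system formed by the line and satellites
$1,\ldots,k-1$, which receives a unit at every token of satellite $k$.
The content of these stations in the ring is dominated, station by
station, by that of $\mathcal O$ with the same initial content. The
two evolve identically while satellite $k$ is nonempty.

There is a constant $t_*>2$ with the following property. With
probability $1-o(1)$, the system $\mathcal O$ started with any given
content of at most $N$ units coincides, from time $t_*$ on, with
$\mathcal O$ started empty. To see this, give the initial units low
priority. By Lemma \ref{line} they leave the line by time $t_1=2$.
Suppose that they have all reached satellite $j$ by time $t_j$. They
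leave it by time $t_{j+1}$ if it has more tokens in $[t_j,t_{j+1}]$
than $N$ plus the number of inputs in $[0,t_{j+1}]$. By the law of
large numbers it suffices that $(t_{j+1}-t_j)/\rho_j>2+t_{j+1}$. Such
a $t_{j+1}$ exists because $\rho_j<1$. Take $t_*=t_k+1$.

Consider $\mathcal O$ started empty, during $[t_*,2t_*]$. Its
satellites are dominated by those of the stationary open tandem. These
are $M/M/1$ queues with loads bounded away from $1$, so their maximum
over the interval is $o(\sqrt N)$ in probability. By Lemma \ref{line},
with probability $1-o(1)$ the line contains at each time $t$ only
units that entered in $(t-1-1/N,t]$. By Donsker's theorem, the total
content therefore stays below $N$ with probability at least
\[
\Prob\Bigl\{\sup_{t_*\le t\le2t_*}\bigl(W(t)-W(t-1)\bigr)<-\Lambda-1\Bigr\}-o(1),
\]
where $W$ is a Brownian motion. The displayed probability is positive.

So, with probability bounded away from zero, satellite $k$ is nonempty
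in both rings throughout $[t_*,2t_*]$. Both then evolve as
$\mathcal O$. Applying the property above once more, from time $t_*$,
shows that they coincide at time $2t_*$, outside an event of
probability $o(1)$.
\end{proof}

\section{The general network containing several satellite
stations}\label{S3}

We now place an approximation of the original network, and the ring,
on one state space. Put $v_a=\Prob\{\kappa\ge a\}/\E\kappa$, so that
$\sum_av_a=1$ and $v_1=\lambda$. Give each unit in the line a mark $a$
with $v_a>0$. A \emph{site} is a satellite $j$, or a pair $(a,x)$ with
$1\le x\le M$. Station $x$ of the line shares its rate $M$ equally
among its units, and sends $(a,x)$ to $(a,x+1)$ if $x<M$. There are
two ways to complete the routing.

In the \emph{star}, a unit goes from $(a,M)$ to $(a+1,1)$ with
probability $v_{a+1}/v_a$, and to satellite $j$ with probability
$p_j(1-v_{a+1}/v_a)$. Satellite $j$ has rate $N\mu_j$ and sends its
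units to $(1,1)$.

In the \emph{marked ring}, a unit goes from $(a,M)$ through satellites
$1,\ldots,k$, which have rates $N/\rho_j$. It then goes to $(a',1)$
with probability $v_{a'}$. If marks are ignored, this is the ring of
Section \ref{S2}.

Let $\mathcal L,P_t$ be the generator and semigroup of the star with
$N$ units, and $\mathcal L',P_t'$ those of the marked ring. Both
generators are bounded. For $n$ units define the probability
distribution
\[
\pi_n(\eta)=\frac1{Z_n}\prod_j\Bigl(\frac{\rho_j}N\Bigr)^{\eta(j)}
\prod_{x=1}^M\Bigl\{\frac{\eta(x)!}{M^{\eta(x)}}
\prod_a\frac{v_a^{\eta(a,x)}}{\eta(a,x)!}\Bigr\},
\]
where $\eta(j)$ refers to satellite $j$, and
$\eta(x)=\sum_a\eta(a,x)$ to station $x$ of the line.

Let $\xi$ be a configuration of $N-1$ units, and let $\xi+y$ be $\xi$
with one more unit at site $y$. Direct substitution shows that, under
$\pi_N$, the probability flow from $\xi+y$ to $\xi+z$ is
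$\theta_N\pi_{N-1}(\xi)\varphi(y,z)$ in the star and
$\theta_N\pi_{N-1}(\xi)\varphi'(y,z)$ in the marked ring. Here
$\varphi=\varphi'=v_a$ on the edges $(a,x)\to(a,x+1)$. The other
nonzero values are
\begin{gather*}
\varphi((a,M),(a+1,1))=v_{a+1},\qquad
\varphi((a,M),j)=(v_a-v_{a+1})p_j,\\
\varphi(j,(1,1))=v_1p_j,\\
\varphi'((a,M),1)=\varphi'(k,(a,1))=v_a,\qquad \varphi'(j,j+1)=1 .
\end{gather*}
For both $\varphi$ and $\varphi'$, inflow equals outflow at every
site. Hence $\pi_N$ is stationary for both networks.

\begin{prop}\label{comp}
There is a constant $C$, depending only on $G$ and $p_1,\ldots,p_k$,
such that for all $t\ge0$ and $f\in L^2(\pi_N)$,
\[
\|P_tf-P_t'f\|^2\le C\min\bigl\{\|f\|^2-\|P_tf\|^2,\
\|f\|^2-\|P_t'f\|^2\bigr\}.
\]
\end{prop}

\begin{proof}
Put $f_\xi(y)=f(\xi+y)$. For the star,
\begin{align*}
\langle g,\mathcal Lf\rangle&=\theta_N\sum_\xi\pi_{N-1}(\xi)
\sum_{y,z}\varphi(y,z)\,\overline{g_\xi(y)}\,\{f_\xi(z)-f_\xi(y)\},\\
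\mathcal E(f):=-\mathrm{Re}\langle f,\mathcal Lf\rangle
&=\frac{\theta_N}2\sum_\xi\pi_{N-1}(\xi)
\sum_{y,z}\varphi(y,z)|f_\xi(z)-f_\xi(y)|^2 .
\end{align*}
The same formulas with $\varphi'$ hold for $\mathcal L'$ and
$\mathcal E'$.

Let $\mathcal J$ consist of the satellites, with weight $w_j=1$, and
the sites $(a,1)$ and $(a,M)$, with weight $v_a$. Writing $1$ for the
first satellite, put
\[
\mathcal D(f)=\theta_N\sum_\xi\pi_{N-1}(\xi)\sum_{y\in\mathcal J}
w_y|f_\xi(y)-f_\xi(1)|^2 .
\]
Following the edges of $\varphi'$ to satellite $1$ gives
$\mathcal D\le C\mathcal E'$. We also have
$\mathcal D\le C\mathcal E$. Indeed, by \eqref{haz} the edge from
$(a,M)$ to satellite $1$ has weight at least $rp_1v_a$. The site
$(a+1,1)$ is joined to $(a,M)$ with weight $v_{a+1}\le v_a$. The site
$(1,1)$ is joined to every satellite with weight $v_1p_j$.

The difference $\psi=\varphi-\varphi'$ is supported on
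$\mathcal J\times\mathcal J$. The sum of $|\psi|$ over the row, or
over the column, of a site $y$ is at most $2w_y$. Since the flows are
balanced, $\sum_{y,z}\psi(y,z)\{f_\xi(z)-f_\xi(y)\}=0$. So in the
formula for $\langle g,(\mathcal L-\mathcal L')f\rangle$ we may replace
$g_\xi(y)$ by $g_\xi(y)-g_\xi(1)$. The Cauchy--Schwarz inequality
gives
\[
|\langle g,(\mathcal L-\mathcal L')f\rangle|
\le4\sqrt{\mathcal D(g)\mathcal D(f)}
\le C\sqrt{\mathcal E(g)\mathcal E'(f)} .
\]
Now
\[
\langle g,(P_t-P_t')f\rangle=\int_0^t\langle P_{t-s}^*g,
(\mathcal L-\mathcal L')P_s'f\rangle\,\mathrm ds,
\]
while
\[
2\int_0^t\mathcal E(P_s^*g)\,\mathrm ds\le\|g\|^2,\qquad
2\int_0^t\mathcal E'(P_s'f)\,\mathrm ds=\|f\|^2-\|P_t'f\|^2 .
\]
Another application of the Cauchy--Schwarz inequality proves one of
the two bounds. Interchanging the networks proves the other.
\end{proof}

Let $X(t)$ be the Markov state of the original network. It consists of
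$Q(t)$ and the unordered collection of elapsed service times in the
hub. Identify the site $(a,x)$ with the elapsed time $a-1+x/M$.

\begin{lem}\label{limit}
For fixed $N$ and $t$, the pair of states of the stationary star at
times $0$ and $t$ converges in distribution, as $M\to\infty$, to
$(X(0),X(t))$ for the stationary original network.
\end{lem}

\begin{proof}
In the limit of $\pi_N$, the queue-lengths have probabilities
proportional to $\prod_j(\rho_j/N)^{q_j}/(N-q)!$. Given these, the
elapsed times are independent, with density $v_a$ on $(a-1,a)$. This
is the stationary law of $X$ \cite{Kelly}.

Couple the initial states so that they converge. Use the same
satellite tokens, the same values of $\kappa$ and the same routing
decisions for all $M$. By Lemma \ref{line}, the duration of each
passage through the line converges to its nominal value. In the
original network, almost surely, the finitely many arrival epochs at
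the satellites and token epochs in $[0,t]$ are distinct from each
other and from $t$. Induction over these epochs gives convergence of
the state at time $t$ in probability.
\end{proof}

\section{Relaxation of the queue-length processes}\label{S4}

\subsection{Formulation of the main results}

\begin{thm}\label{main}
Under assumptions {\rm({\bf i})} and {\rm({\bf ii})} there are $c>0$
and $N_0$ such that, for all $N\ge N_0$ and all
$\rho_k\in[\rho_-,\rho_+]$,
\[
R_N(t)\ge\tfrac12\quad(0\le t\le cT_N),\qquad
R_N(t)\le2\e^{-ct/T_N}\quad(t\ge0).
\]
In particular, $\tau_N\asymp1+N^{3/2}(1-\rho_k)_+^3$.
\end{thm}

To describe what is remembered, let $a_l(t)$ be the elapsed service
time of unit $l$ if it is in the hub, and $0$ otherwise. Let $F(t)$ be
the sum $\sum_{l=1}^N\exp\{2\pi\ii a_l(t)/h\}$ minus its stationary
mean.

\begin{thm}\label{wave}
Assume {\rm({\bf i})}, {\rm({\bf ii})} and
$\sqrt N(1-\rho_k)\to\infty$. Let $V$ be given by \eqref{defV}. In the
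stationary network $\E|F(0)|^2\sim N$ and, whenever $t_N=o(T_N)$,
\[
\E\,\bigl|F(t_N)-\e^{2\pi\ii Vt_N/h}F(0)\bigr|^2=o(N).
\]
\end{thm}

\begin{cor}\label{disc}
Fix $\lambda$, the probabilities $p_j$, and loads
$\rho_1,\ldots,\rho_k<1$. For an exponential hub, $\tau_N=O(1/N)$. For
every $\epsilon>0$ there is a distribution $G$ of mean $1/\lambda$,
new better than used and satisfying \eqref{lom}, for which
$\tau_N\asymp N^{3/2}$. For every $N$, the two networks have the same
stationary distribution of $Q$.
\end{cor}

\subsection{Background derivations and the proofs}

We first relate $Q$ to the state of the hub. Call the fractional part
of the elapsed service time of a unit in the hub its \emph{phase}.
\emph{The collection of phases at time $t$ is a function of
$\{Q(s),s\le t\}$, and also a function of $\{Q(s),s\ge t\}$.}

Indeed, downward jumps of $Q$ occur at Poisson tokens. Almost surely,
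no two of them are congruent modulo $1$. Each is followed by exactly
one congruent upward jump, namely the return of the same unit. So the
units in the hub at time $t$ correspond to the downward jumps before
$t$ whose partner has not yet occurred. They also correspond to the
upward jumps after $t$ whose partner does not lie after $t$. In both
descriptions the jump epoch determines the phase.

The bound by $R_N(t)$ applies to complex variables too, since
complexification preserves the norm of an operator between Hilbert
spaces. We conclude that
\begin{equation}\label{low}
R_N(t)\ge|\E F(t)\overline{F(0)}|\big/\E|F(0)|^2 .
\end{equation}
In the other direction, let $\Gamma_N(t)$ be the norm of the
transition operator of $X$ over time $t$, acting on square integrable
functions of mean zero. It is nonincreasing and submultiplicative in
$t$. By the Markov property,
\begin{equation}\label{up}
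R_N(t)\le\Gamma_N(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{wave}]
Let $f=\Phi-\E\Phi$, regarded as a function of the marked
configuration. By Proposition \ref{slow}, for every $\varepsilon>0$
there is $s>0$ such that
$\|P_t'f-\e^{2\pi\ii Vt}f\|\le\varepsilon\|f\|$ for $t\le sT_N$. Then
$\|f\|^2-\|P_t'f\|^2\le2\varepsilon\|f\|^2$, and Proposition
\ref{comp} gives
\[
\|P_tf-\e^{2\pi\ii Vt}f\|\le(\varepsilon+C\sqrt\varepsilon)\|f\| .
\]
Take the inner product with $f$, and let $M\to\infty$ using Lemma
\ref{limit}. For large $N$ and all $t\le sT_N$,
\begin{equation}\label{corr}
\Bigl|\frac{\E F(t)\overline{F(0)}}{\E|F(0)|^2}-\e^{2\pi\ii Vt}\Bigr|
\le\varepsilon+C\sqrt\varepsilon ,
\end{equation}
and $\E|F(0)|^2\sim N$. Expanding the square gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every sequence of pairs $(N,\rho_k)$ with $N\to\infty$ has a
subsequence satisfying (A) or (B). It is therefore enough to prove the
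bounds along such sequences, with $c$ depending on the sequence.

In case (A), the lower bound follows from \eqref{low} and \eqref{corr}
with a small fixed $\varepsilon$. In case (B), $T_N$ is bounded. For
$t<1$, the number of phases in $(0,1-t)$ at time $0$ equals the number
of phases in $(t,1)$ at time $t$. This variable is not constant, so
$R_N(t)=1$ for $t<1$.

For the upper bound, couple two marked rings by Proposition
\ref{coal}. Once their unmarked configurations agree, match the units
within each station. Move matched units together and give them equal
new marks. By Lemma \ref{line}, two time units later all old marks
have left the line with probability $1-o(1)$. Thus any two transition
laws of the marked ring at time $CT_N$ are at total variation distance
at most $1-c$.

Let $\Pi$ denote expectation under $\pi_N$. By iteration, there is
$t_0=C'T_N$ such that $P_{t_0}'-\Pi$ has norm at most $1/8$ on
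$L^\infty$. Its norm on $L^1(\pi_N)$ is at most $2$. By the
Riesz--Thorin theorem, its norm on $L^2(\pi_N)$ is at most $1/2$.

Now let $\Pi f=0$ and $\|f\|=1$, and put $x=\|P_{t_0}f\|$. Proposition
\ref{comp} gives
\[
x\le\tfrac12+C\sqrt{1-x^2}.
\]
Hence $x\le1-c'$, where $c'\in(0,1/2)$ does not depend on $N$, $M$ or
$f$. By Lemma \ref{limit}, this bound passes to the covariances of
bounded continuous functions of $X(0)$ and $X(t_0)$. Such functions
are dense in $L^2$, so $\Gamma_N(t_0)\le1-c'$. By \eqref{up},
\[
R_N(t)\le(1-c')^{\lfloor t/t_0\rfloor}\le2\e^{-c't/t_0}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{disc}]
Choose $h$ with $\lambda h<\min\{\epsilon,1\}$, and let
$1-G(x)=(1-\lambda h)^{\lfloor x/h\rfloor}$. This distribution has
mean $1/\lambda$ and satisfies \eqref{haz}. The quantity $1-G_y(x)$
equals either $1-G(x)$ or $(1-\lambda h)(1-G(x))$. So $G$ is new
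better than used and satisfies \eqref{lom}. Theorem \ref{main} gives
$\tau_N\asymp N^{3/2}$. The stationary laws of $Q$ agree because they
depend only on the mean of $G$.

For the exponential hub, $Q$ is a finite reversible Markov chain.
Coordinate $j$ increases at rate
$\lambda p_j(N-\sum_iQ_i)\le N\lambda p_j$, and decreases at rate
$N\mu_j$ when positive. Any two copies can be dominated by one system
of $k$ independent $M/M/1$ queues with rates $N\lambda p_j$ and
$N\mu_j$. The copies agree when this system empties.

After time is multiplied by $N$, the dominating system does not depend
on $N$. It has the geometric Lyapunov function
$\sum_j\rho_j^{-q_j/2}$. So its emptying time has a finite exponential
moment, of an order $c>0$ that is the same for all initial states. By
reversibility, the spectral gap of $Q$ is at least $cN$, and
$R_N(t)\le\e^{-cNt}$.
\end{proof}

\appendix
\section*{Appendix: Proofs of Lemmas \ref{line} and \ref{wedge}}

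\begin{proof}[Proof of Lemma \ref{line}]
By tightness, we may assume that at most $n_0$ passages through the
line are involved. The numbers of units at the stations can be
generated by a first-come-first-served line with independent
exponential service times of mean $1/M$.

Consider all sums of consecutive service times within one passage. By
Kolmogorov's inequality, their largest deviation from the mean tends
to $0$ in probability. Let $\varepsilon_M$ be this deviation plus
$1/M$. Compare each passage with the schedule in which every service
takes exactly $1/M$ and there is no waiting. These schedules are
ordered as the passages are. By induction on $i$, the $i$th passage is
never more than $i\varepsilon_M$ behind its schedule.

It follows that the total waiting time
$\int\sum_{x\le M}(\eta_t(x)-1)_+\,\mathrm dt$ tends to $0$ in
probability. This integral does not depend on the discipline. So,
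outside a set of times of vanishing measure, each unit is alone at its
station and advances at rate exactly $M$. Its rate never exceeds $M$.
Doob's inequality for the compensated counting process of its steps
gives the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{wedge}]
We may assume that $n$ is large and $\ell\le\sqrt n$. Let
$A_0,A_1,A_2$ instead be independent Poisson processes of rate $n$.
They have the prescribed totals with probability at least $cn^{-3/2}$,
and given these totals they are the original samples.

Put $Y_i=A_i-A_0$. With the prescribed totals, the event in question
implies $Y_i\ge-\ell$ on $[0,1/3]$ and $Y_i(1)-Y_i(\cdot)\le2\ell$ on
$[2/3,1]$. Given the increments on these two intervals, the middle
third produces the prescribed totals with probability at most
$Cn^{-3/2}$. By independence and time reversal, it is enough to prove,
for either sign, that
\[
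p:=\Prob\{\pm Y_i\ge-2\ell\text{ on }[0,1/3],\ i=1,2\}
\le C\ell^{3/2}n^{-3/4}.
\]

The planar walk
\[
Z=\pm\bigl\{(Y_1+Y_2)/\sqrt6+\ii(Y_1-Y_2)/\sqrt2\bigr\}
\]
has bounded jumps, zero mean, and covariance $n$ times the identity
per unit time. The event defining $p$ says that $Z+4\ell/\sqrt6$ stays
in the wedge $\mathcal W=\{|\arg z|\le\pi/3\}$. The function
\[
\Psi(z)=\mathrm{Re}\,(z^{3/2})+(\mathrm{Re}\,z)^{3/4}
\]
is nonnegative on $\mathcal W$. There its Laplacian is
$-\frac3{16}(\mathrm{Re}\,z)^{-5/4}$, and its third derivatives are
$O(|z|^{-3/2})$ for large $|z|$.

By Taylor's formula, there is an absolute constant $z_0>0$ such that
the generator of $Z$ applied to $\Psi$ is nonpositive on
$z_0+\mathcal W$, and all jumps from this set land in $\mathcal W$.
Hence $\Psi(z_0+4\ell/\sqrt6+Z)$, stopped when its argument leaves
$z_0+\mathcal W$, is a nonnegative supermartingale. Its initial value
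is at most $C\ell^{3/2}$.

The event $\{\pm Y_i(1/3)\ge\sqrt n,\ i=1,2\}$ has probability at
least $c$. This event and the event defining $p$ are both increasing
in $A_1,A_2$ and decreasing in $A_0$, or both the reverse. By the
Harris inequality for Poisson processes \cite[Chapter 20]{LP}, their
intersection has probability at least $cp$. On the intersection, the
supermartingale is at least $cn^{3/4}$ at time $1/3$. Therefore
$p\,n^{3/4}\le C\ell^{3/2}$.
\end{proof}

\end{document}
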